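# SHORT PROOFS OF COMPLETE CONSISTENCY AND ASYMPTOTIC NORMALITY FOR THE WEIGHTED REGRESSION ESTIMATOR UNDER (α,β)-MIXING ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samura et al. (2024) proved that the weighted estimator in fixed design regression is completely consistent and asymptotically normal, under moment and weight conditions, when the errors are centered and $(\alpha,\beta)$-mixing with $\sum_n\lambda(n)^{1/(2\alpha)\wedge1/(2\beta)}<\infty$. We give short, self-contained proofs of both theorems with no added hypothesis. The Rosenthal inequality behind them is proved by pairing a first passage time with a last passage time. Consistency then takes one truncation and one integral. Normality takes a fixed number of blocks, and the conditions on block lengths are no longer needed.

*Mathematics subject classification* (2020): 62G20, 60E15, 60F05, 60F15.

*Keywords and phrases*: Fixed design regression, complete consistency, asymptotic normality, $(\alpha,\beta)$-mixing, Hoffmann-Jørgensen inequality.

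## 1. Introduction

In fixed design regression one observes
$$Y_{ni}=g(x_{ni})+\varepsilon_{ni},\qquad 1\le i\le n, \tag{1.1}$$
at known points $x_{ni}$ of a compact set $A\subset\mathbb R^d$, and wishes to recover $g:A\to\mathbb R$. The estimator of Georgiev (1985) is
$$g_n(x)=\sum_{i=1}^n w_{ni}(x)Y_{ni}, \tag{1.2}$$
with nonrandom weights $w_{ni}(x)$.

Its behavior is known for many kinds of dependent errors. Liang and Jing (2005) treated negative association. Wang et al. (2012) obtained complete consistency for $\tilde\rho$-mixing errors from a Rosenthal inequality and truncation. Samura et al. (2024) considered the following notion, which goes back to Bradley and Bryc (1985).

Let $\{\varepsilon_i,i\ge1\}$ be real random variables and put $\mathcal F_j^k=\sigma(\varepsilon_i,\ j\le i\le k)$. For real or complex variables write $\operatorname{Cov}(U,V)=EUV-EU\,EV$. Fix $\alpha,\beta\in(0,1)$ with $\alpha+\beta=1$.

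**DEFINITION 1.1.** Let $\lambda(q)$ be the least constant such that
$$|\operatorname{Cov}(U,V)|\le\lambda(q)\|U\|_{1/\alpha}\|V\|_{1/\beta}$$
for all $j\ge1$ and all real $U\in L_{1/\alpha}(\mathcal F_1^j)$, $V\in L_{1/\beta}(\mathcal F_{j+q}^\infty)$. The sequence is *$(\alpha,\beta)$-mixing* if $\lambda(q)\to0$ as $q\to\infty$.

**DEFINITION 1.2.** A random variable $X$ *stochastically dominates* $\{\varepsilon_i\}$ if, for some constant $C$, we have $P(|\varepsilon_i|>u)\le CP(|X|>u)$ for all $i\ge1$ and $u\ge0$.

The proofs of Samura et al. (2024) quote a Rosenthal inequality from Yu (2016), a covariance inequality and two truncation inequalities. For consistency, they sort the weights by size and estimate several triple series. For normality, they use big and small blocks whose lengths must satisfy five limit relations. Our aim is to remove both constructions and to prove the required inequalities as well. Beyond elementary probability, we use only the Riesz–Thorin theorem and Lévy's continuity theorem.

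Several ingredients have earlier sources.

- The comparison with maximal correlation by interpolation is due to Rosenblatt (1971) and Bradley and Bryc (1985).
- Deriving moment bounds from a recursion for tail probabilities is the method of Burkholder and Gundy (1970) and Hoffmann-Jørgensen (1974). Peligrad (1985) adapted it to $\varphi$-mixing sequences. For a Rosenthal-type inequality under $\rho$-mixing, see Shao (1995).
- Estimating the two parts of a truncated sum by different moments appears in Sung (2009).
- Using a fixed number of blocks is the idea of asymptotically independent increments; see Billingsley (1968).

Under $(\alpha,\beta)$-mixing there is no uniform control of the future conditionally on a rare past event, which is what the usual tail recursion requires. We instead run a second passage time backwards from $n$. The recursion then follows from the same covariance estimate that bounds the variance.

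The contribution lies in the proofs. In particular, Theorem 2.2 below also follows from the more general central limit theorem of Utev (1990) for $\rho$-mixing arrays; see also Peligrad and Utev (1997) and Merlevède et al. (2019, Theorem 4.1). We do not use those results.

Section 2 states the two theorems and Section 3 proves them. The letter $C$ stands for constants that are independent of $n$ and may change between occurrences. We write $I(\cdot)$ for an indicator, $a\wedge b=\min(a,b)$, $a^+=\max(a,0)$, and
$$\theta=\frac1{2\alpha}\wedge\frac1{2\beta}.$$

## 2. Main results

Fix $x\in A$. Put $w_{ni}=w_{ni}(x)$, $w_n=\max_{i\le n}|w_{ni}|$ and $\sigma_n^2=\operatorname{Var}g_n(x)$.

**ASSUMPTION A0.**

(i) $\sum_{i=1}^n w_{ni}\to1$;

(ii) $\sup_n\sum_{i=1}^n|w_{ni}|<\infty$;

(iii) $\sum_{i=1}^n|w_{ni}|\,|g(x_{ni})-g(x)|\,I(\|x_{ni}-x\|>a)\to0$ for every $a>0$.

**ASSUMPTION A1.**

(i) The $\varepsilon_i$ have mean zero and are $(\alpha,\beta)$-mixing with $\sum_{q\ge1}\lambda(q)^\theta<\infty$;

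(ii) $(\varepsilon_{n1},\dots,\varepsilon_{nn})$ is distributed as $(\varepsilon_1,\dots,\varepsilon_n)$ for every $n$.

**ASSUMPTION A2.** $\sigma_n>0$ for large $n$, $\sum_{i=1}^n w_{ni}^2=O(\sigma_n^2)$ and $w_n=o(\sigma_n)$.

**ASSUMPTION A3.** $\sup_iE|\varepsilon_i|^r<\infty$ for some $r>2$.

**THEOREM 2.1.** *Let A0 and A1 hold, and let $g$ be continuous at $x$. Suppose that, for some $s>0$, we have $w_n=O(n^{-s})$ and $\{\varepsilon_i\}$ is stochastically dominated by a variable $X$ with $E|X|^{1+1/s}<\infty$. Then $g_n(x)\to g(x)$ completely, that is,*
$$\sum_{n=1}^\infty P(|g_n(x)-g(x)|>\eta)<\infty\qquad\text{for every }\eta>0.$$

**THEOREM 2.2.** *If A1–A3 hold, then*
$$\sigma_n^{-1}\{g_n(x)-Eg_n(x)\}\xrightarrow{d}N(0,1).$$

**REMARK 2.1.** Theorem 2.1 is Theorem 2.1 of Samura et al. (2024). Their statement leaves the centering and the identification A1(ii) implicit, but their proof relies on both.

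**REMARK 2.2.** Theorem 2.2 contains their Theorem 2.2. Their hypotheses include A1, A3 and
$$w_n=O\Big(\sum_iw_{ni}^2\Big),\qquad \sum_iw_{ni}^2=O(\sigma_n^2),\qquad p_nw_n\to0,$$
where $p_n\ge1$ is the length of a big block. Hence $w_n^2/\sigma_n^2=O(w_n)\to0$, which gives A2. Their other conditions, including identical distribution of the errors, are not needed.

## 3. Proofs of the main results

Assumption A1 is in force throughout. Both conclusions concern only the law of each row, so we take $\varepsilon_{ni}=\varepsilon_i$. Put
$$R_m=2\sum_{q\ge m}\lambda(q)^\theta,$$
so that $R_1<\infty$ and $R_m\to0$.

We recall the Riesz–Thorin theorem (Bergh and Löfström, 1976, Theorem 1.1.1). If a linear map between complex Lebesgue spaces has norm at most $N_j$ from $L_{p_j}$ to $L_{p_j}$ for $j=0,1$, then it has norm at most $N_0^{1-\vartheta}N_1^{\vartheta}$ from $L_p$ to $L_p$, where $1/p=(1-\vartheta)/p_0+\vartheta/p_1$ and $0\le\vartheta\le1$.

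Mixing enters only through the first lemma.

**LEMMA 3.1.** *Let $U_j\in L_2(\mathcal F_1^j)$ and $V_k\in L_2(\mathcal F_k^\infty)$, $1\le j,k\le n$, be real or complex. For every $m\ge1$,*
$$\sum_{k-j\ge m}|\operatorname{Cov}(U_j,V_k)|\le R_m\Big(\sum_jE|U_j|^2\Big)^{1/2}\Big(\sum_kE|V_k|^2\Big)^{1/2}.$$

*Proof.* For $\mathcal F_{j+q}^\infty$-measurable $V$, let $QV=E(V\mid\mathcal F_1^j)-EV$. The map $Q$ has norm at most $2$ on $L_1$ and on $L_\infty$. By Definition 1.1 and duality, applied to real and imaginary parts, it has norm at most $2\lambda(q)$ on $L_{1/\beta}$.

We have $\frac12=\theta\beta$ if $\beta\ge\frac12$, and $\frac12=(1-\theta)+\theta\beta$ otherwise. Interpolating with $L_\infty$ or $L_1$ respectively, we find that $Q$ has norm at most $2\lambda(q)^\theta$ on $L_2$. Thus
$$|\operatorname{Cov}(U_j,V_{j+q})|=|E(U_j\,QV_{j+q})|\le2\lambda(q)^\theta\|U_j\|_2\|V_{j+q}\|_2 .$$
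Sum over $j$ by the Cauchy–Schwarz inequality, and then over $q\ge m$. □

The second lemma is Rosenthal's inequality.

**LEMMA 3.2.** *Let $p\ge2$, and let $Z_i\in L_p$ be a real measurable function of $\varepsilon_i$ for $1\le i\le n$. Then*
$$E\Big|\sum_i(Z_i-EZ_i)\Big|^p\le C\Big\{\Big(\sum_iEZ_i^2\Big)^{p/2}+\sum_iE|Z_i|^p\Big\},$$
*where $C$ depends only on $p$ and the sequence $(R_m)$.*

*Proof.* Centering does not increase $\|Z_i\|_2$ and at most doubles $\|Z_i\|_p$, so assume $EZ_i=0$. Write
$$S_j=Z_1+\dots+Z_j,\qquad B^2=\sum_iEZ_i^2,\qquad Z^*=\max_i|Z_i|.$$
Let $M(a,b)$ be the largest absolute value of a sum of consecutive terms among $Z_a,\dots,Z_b$, with $M(a,b)=0$ if $a>b$. Put $M=M(1,n)$ and $G(t)=P(M>t)$ for $t>0$.

*Step 1: a weak bound.* We use Kolmogorov's argument. Lemma 3.1 gives $ES_n^2\le(1+2R_1)B^2$. Let $U_j=\operatorname{sgn}S_j$ if $j$ is the first index with $|S_j|>t/2$, and let $U_j=0$ otherwise. At most one $U_j$ is nonzero, and exactly one is nonzero when $M>t$. By Lemma 3.1 again,
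$$\frac t2G(t)\le\sum_jEU_jS_j=E\Big(S_n\sum_jU_j\Big)-\sum_{j<k}\operatorname{Cov}(U_j,Z_k)\le\|S_n\|_2+R_1B\le(1+2R_1)B. \tag{3.1}$$

*Step 2: a tail recursion.* Record the first passage over $t$ from the left and from the right by the events
$$D_j=\{M(1,j-1)\le t<M(1,j)\}\in\mathcal F_1^j,\qquad D_k'=\{M(k+1,n)\le t<M(k,n)\}\in\mathcal F_k^\infty .$$
Each of the two families partitions $\{M>t\}$.

Any sum of consecutive terms splits into a part before $j$, a part after $k$, and at most $(k-j+1)^+$ other terms. On $D_j\cap D_k'$ with $k-j<m$, this gives $M\le2t+mZ^*$. Therefore
$$\{M>3t\}\subset\{mZ^*>t\}\cup\bigcup_{k-j\ge m}(D_j\cap D_k').$$
Since $\sum_jP(D_j)=\sum_kP(D_k')=G(t)$, Lemma 3.1 applied to the indicators yields
$$G(3t)\le P(mZ^*>t)+G(t)^2+R_mG(t). \tag{3.2}$$

*Step 3: integration.* Let $\delta=3^{-p}/4$, choose $m$ with $R_m\le\delta$, and put $t_0=2(1+2R_1)B/\delta$. By (3.1), $G(t)\le\delta$ for $t>t_0$. Hence (3.2) gives, for all $t>0$,
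$$G(3t)\le I(t\le t_0)+P(mZ^*>t)+2\delta G(t).$$
Integrating against $pt^{p-1}dt$, we obtain
$$4\delta EM^p\le t_0^p+m^p\sum_iE|Z_i|^p+2\delta EM^p .$$
Since $EM^p<\infty$ and $|S_n|\le M$, the lemma follows. □

*Proof of Theorem 2.1.* By A0, for every $a>0$,
$$\limsup_n|Eg_n(x)-g(x)|\le C\sup_{y\in A,\ \|y-x\|\le a}|g(y)-g(x)|.$$
So $Eg_n(x)\to g(x)$, and it suffices to prove that $P(|\sum_iw_{ni}\varepsilon_i|>2\eta)$ is summable for each $\eta>0$.

As $\sum_i|w_{ni}|=O(n^{1-s})$, condition A0(i) forces $s\le1$. In particular $EX^2<\infty$. Take $p=3/s$ and $b=n^s$, and define
$$h_n(u)=b^{1-p}(u\wedge b)^p+(u-b)^+=u\min\{1,(u/b)^{p-1}\},\qquad u\ge0.$$
This function is continuous, increasing and zero at $0$. Integrating the tail bound of Definition 1.2 therefore gives $Eh_n(|\varepsilon_i|)\le CEh_n(|X|)$, and likewise $E\varepsilon_i^2\le CEX^2$.

Write $\varepsilon_i=\xi_i+\zeta_i$, where $\xi_i$ is $\varepsilon_i$ clipped to $[-b,b]$. Then $|\xi_i|=|\varepsilon_i|\wedge b$, $|\zeta_i|=(|\varepsilon_i|-b)^+$ and $E\xi_i+E\zeta_i=0$. Apply Markov's inequality of order $p$, with Lemma 3.2, to $\sum_iw_{ni}(\xi_i-E\xi_i)$, and Markov's inequality of order $1$ to $\sum_iw_{ni}(\zeta_i-E\zeta_i)$. Since $w_n\le C/b$ and $\sum_i|w_{ni}|\le C$,
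$$\begin{aligned}
P\Big(\Big|\sum_iw_{ni}\varepsilon_i\Big|>2\eta\Big)
&\le C\Big(\sum_iw_{ni}^2E\xi_i^2\Big)^{p/2}+C\sum_i|w_{ni}|\,E\big(b^{1-p}|\xi_i|^p+|\zeta_i|\big)\\
&\le Cn^{-3/2}+CEh_n(|X|).
\end{aligned} \tag{3.3}$$
Finally, $s(p-1)=3-s\ge2$, so
$$\sum_{n=1}^\infty h_n(u)\le u\int_0^\infty\min\{1,(u^{1/s}/v)^2\}\,dv=2u^{1+1/s}.$$
Thus (3.3) is summable, because $E|X|^{1+1/s}<\infty$. □

*Proof of Theorem 2.2.* We may assume $2<r\le3$. Suppressing the index $n$, put $a_i=w_{ni}/\sigma_n$ and $S=\sum_ia_i\varepsilon_i$. Then $ES^2=1$. By A2, $\sum_ia_i^2\le K$ for some constant $K$, and $a^*=\max_i|a_i|\to0$. Since $\sum|a_i|^r\le(\sum a_i^2)^{r/2}$, Lemma 3.2 gives
$$\Big\|\sum_{i\in J}a_i\varepsilon_i\Big\|_r\le C\Big(\sum_{i\in J}a_i^2\Big)^{1/2}\qquad\text{for every }J\subset\{1,\dots,n\}. \tag{3.4}$$

Fix an integer $k\ge1$; the constants below do not depend on it. Assign $i$ to $J_l$ when $l$ is the least positive integer with $a_1^2+\dots+a_i^2\le lK/k$. This cuts $\{1,\dots,n\}$ into consecutive, possibly empty, intervals $J_1,\dots,J_k$ with $\sum_{i\in J_l}a_i^2\le K/k+(a^*)^2$. Put
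$$T_l=\sum_{i\in J_l}a_i\varepsilon_i,\qquad H_l=T_1+\dots+T_{l-1},\qquad v_l=ET_l^2 .$$

Let $f:\mathbb R\to\mathbb C$ be Lipschitz. Deleting the first $m$ terms of $T_l$ (all of them, if there are fewer) changes $f(T_l)$ by at most $Cma^*$ in $L_2$. It also leaves a gap of at least $m$ after the terms of $H_l$. By (3.4) and Lemma 3.1, with one nonzero term in each family,
$$|\operatorname{Cov}(f(H_l),f(T_l))|\le C(ma^*+R_m),$$
where $C$ does not depend on $m$. Letting $n\to\infty$ and then $m\to\infty$ shows that this covariance tends to $0$.

Fix $t\in\mathbb R$. Taking $f(u)=u$ and $f(u)=e^{\mathrm itu}$, and telescoping over $l$, we obtain
$$\sum_{l=1}^kv_l\to1,\qquad Ee^{\mathrm itS}-\prod_{l=1}^kEe^{\mathrm itT_l}\to0. \tag{3.5}$$

Taylor's formula gives $|e^{\mathrm iu}-1-\mathrm iu+u^2/2|\le|u|^r$ for real $u$, and $|e^{-y}-1+y|\le y^{r/2}$ for $y\ge0$. Since $ET_l=0$ and $v_l^{r/2}\le E|T_l|^r$, it follows from (3.4) that
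$$\big|Ee^{\mathrm itT_l}-e^{-t^2v_l/2}\big|\le2|t|^rE|T_l|^r\le C\big(K/k+(a^*)^2\big)^{r/2}.$$
Two products of factors of modulus at most $1$ differ by at most the sum of the distances between corresponding factors. Hence, by (3.5),
$$\limsup_{n\to\infty}\big|Ee^{\mathrm itS}-e^{-t^2/2}\big|\le Ck^{1-r/2}.$$
Let $k\to\infty$ and apply Lévy's continuity theorem. □
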